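# A Short Analysis of Greedy and Local Search for Rank-Constrained Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Axiotis & Sviridenko (2021) proved that Greedy and Local Search minimize a convex function $R$ to within $\epsilon$ of the best rank-$r^*$ matrix $A^*$, using rank $2r^*\kappa\log\frac{R(\mathbf 0)-R(A^*)}{\epsilon}$ and $r^*(1+8\kappa^2)$ respectively. Here $\kappa$ is the rank-restricted condition number. We give a short proof of both bounds, with the same assumptions, constants and iteration counts. The proof expands the strong convexity inequality in an orthonormal basis in which $A^*$ has at most $2r^*$ nonzero columns, and bounds each column separately. It needs no singular value perturbation inequality and no theorem on best low-rank approximation. The same argument gives smaller constants when the algorithms re-optimize an entire factor of the solution.

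## 1 Introduction

Let $R:\mathbb R^{m\times n}\to\mathbb R$ be convex and differentiable, and let $r^*$ be a positive integer. *Rank-constrained convex optimization* is the problem

$$\min_{\mathrm{rank}(A)\le r^*} R(A). \tag{1}$$

Since (1) is NP-hard (Natarajan, 1995), one allows a larger rank $r$ and looks for a matrix with $R(A)\le R(A^*)+\epsilon$, where $A^*$ solves (1). Axiotis & Sviridenko (2021) bounded the rank that two natural algorithms need for this task. This note makes two contributions.

1. We derive both of their theorems from one lemma, whose proof consists of a dimension count and the maximization of a scalar quadratic.
2. As a by-product, we lower the constants for the one-sided inner optimization that they use in practice.

**The rank-restricted condition number.** Let $\kappa_s$ be the ratio of the smoothness and strong convexity constants of $R$ along directions of rank at most $s$. Write $\kappa=\kappa_{r+r^*}$ and $\Delta_0=R(\mathbf 0)-R(A^*)$. Shalev-Shwartz et al. (2011) introduced Greedy and gave a rank bound proportional to $1/\epsilon$. Axiotis & Sviridenko (2021) obtained $O(r^*\kappa\log(\Delta_0/\epsilon))$ for Greedy and $O(r^*\kappa^2)$ for Local Search. Rank $O(r^*\kappa^2)$ also suffices for projected gradient descent (Jain et al., 2014; Liu & Barber, 2018). A more involved, regularized algorithm achieves $O(r^*(\kappa+\log(\Delta_0/\epsilon)))$ (Axiotis & Sviridenko, 2022).

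**Earlier proofs.** The main step is to bound $R(A)-R(A^*)$ by the spectral norm of the gradient, at a cost proportional to $r^*$ rather than $r+r^*$. The original proof projects the factors of $A^*$ onto the column and row spaces of the iterate and splits $A^*-A$ into three matrices. It then checks their orthogonality and their ranks. Two of the pieces are bounded by solving a rank-constrained quadratic problem, which rests on Weyl's inequality. For Local Search, the third is bounded by another application of Weyl's inequality. Our proof removes all of these steps.

We know of no other proof of the two theorems as stated, although several analyses are close. Khanna et al. (2017) state a geometric rate for Greedy in a formulation where each new pair of vectors is orthogonal to the earlier ones. The argument of Thomas Zhang (2019) pays for the components of both the iterate and the optimum, which here number $r+r^*$. Teng Zhang (2024) gives a short Eckart–Young argument for critical points, where the gradient is orthogonal to the iterate on both sides. The inner optimization of Greedy and Local Search does not guarantee such orthogonality (Appendix A.6).

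**What is borrowed.** The inequality in Lemma A.2 appears as an intermediate step in Axiotis & Sviridenko (2021), and we keep their descent steps. What is new is the proof of that inequality. Its term-by-term accounting imitates the sparse case (Shalev-Shwartz et al., 2010; Axiotis & Sviridenko, 2020). Intersecting a subspace with the kernel of a low-rank matrix is a textbook device (Golub & Van Loan, 2013). The count $2r^*$ is familiar from the matrix decomposition of Recht et al. (2010).

**Roadmap.** Section 2 states the algorithms and their guarantees. Appendices A.1–A.4 contain the complete proof of the two main theorems. Appendix A.5 treats the one-sided variant, and Appendix A.6 shows that the lemma is sharp.

## 2 Algorithms & Theoretical Guarantees

We write $\mathrm{im}(A)$ for the column space of $A$. The matrix $H_k(A)$ is obtained by keeping the $k$ largest terms of a singular value decomposition (SVD) of $A$, so $H_k(A)=A$ if $\mathrm{rank}(A)\le k$. A *top singular pair* of $G$ is a pair of unit vectors $u,v$ with $Gv=\|G\|_2\,u$. Ties are broken arbitrarily. Throughout, $A^*$ is an optimal solution of (1), $r$ is a positive integer, and $\epsilon>0$.

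### 2.1 Greedy

Greedy stores its solution as $A=UV^\top$. It repeatedly adds a column to each factor and re-optimizes.

> **Algorithm 1 (Greedy).** Start with empty $U,V$, so that $A=\mathbf 0$. Repeat $r$ times:
>
> 1. Compute a top singular pair $u,v$ of $\nabla R(UV^\top)$.
> 2. Append $u$ to $U$ and $v$ to $V$.
> 3. Find a square matrix $X$ minimizing $R(UXV^\top)$, and replace $U$ by $UX$.
>
> Return $UV^\top$.

**Theorem 2.1 (greedy analysis; Axiotis & Sviridenko, 2021).** *If $r\ge 2r^*\kappa_{r+r^*}\log(\Delta_0/\epsilon)$, then the output $A$ of Algorithm 1 satisfies $R(A)\le R(A^*)+\epsilon$.*

The proof is in Appendix A.3. The idea is that no basis needs to diagonalize $A$ and $A^*$ simultaneously. It is enough that each basis vector lie in either the row space or the kernel of $A$, and that $A^*$ vanish on all but a few of them.

### 2.2 Local Search

Local Search keeps the rank at most $r$ by discarding the smallest component before each insertion.

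> **Algorithm 2 (Local Search).** Start with $U=\mathbf 0_{m\times r}$ and $V=\mathbf 0_{n\times r}$. Repeat $L$ times:
>
> 1. Compute a top singular pair $u,v$ of $\nabla R(UV^\top)$.
> 2. Replace $U,V$ by SVD factors of $H_{r-1}(UV^\top)$ with at most $r-1$ columns, absorbing the singular values into $U$. Append $u$ to $U$ and $v$ to $V$.
> 3. Find a square matrix $X$ minimizing $R(UXV^\top)$, and replace $U$ by $UX$.
>
> Return $UV^\top$.

**Theorem 2.2 (local search analysis; Axiotis & Sviridenko, 2021).** *If $r\ge r^*(1+8\kappa_{r+r^*}^2)$ and $L\ge4r^*\kappa_{r+r^*}\log(\Delta_0/\epsilon)$, then the output $A$ of Algorithm 2 satisfies $R(A)\le R(A^*)+\epsilon$.*

The proof is in Appendix A.4.

### 2.3 One-sided inner optimization

For speed, Axiotis & Sviridenko (2021) replace Step 3 by a minimization of $R(UV^\top)$ over one whole factor, with the other held fixed. They observe that their guarantees survive this change. Our argument shows that they improve.

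**Theorem 2.3 (one-sided analysis).** *Suppose that Step 3 exactly minimizes $R(UV^\top)$ over $U$ or over $V$, where the choice may vary between iterations. Then Theorem 2.1 holds for $r\ge r^*\kappa\log(\Delta_0/\epsilon)$, and Theorem 2.2 holds for $r\ge r^*(1+\kappa^2)$ and $L\ge r^*\kappa\log(\Delta_0/\epsilon)$.*

The proof is in Appendix A.5.

## 3 Conclusions

In a suitable basis, the analysis of Greedy and Local Search becomes a count of columns. At most $2r^*$ columns can contribute positively to the optimality gap. Once the iterate has rank $r$, at least $r-r^*$ other columns contribute negatively. The first fact gives the guarantee for Greedy, and the second pays for the truncation in Local Search. It would be interesting to find an equally direct analysis of the regularized algorithm of Axiotis & Sviridenko (2022).

## References

- K. Axiotis and M. Sviridenko. Sparse convex optimization via adaptively regularized hard thresholding. arXiv:2006.14571, 2020.
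- K. Axiotis and M. Sviridenko. Local search algorithms for rank-constrained convex optimization. *ICLR*, 2021. arXiv:2101.06262.
- K. Axiotis and M. Sviridenko. Iterative hard thresholding with adaptive regularization: Sparser solutions without sacrificing runtime. arXiv:2204.08274, 2022.
- G. H. Golub and C. F. Van Loan. *Matrix Computations*, 4th edition. Johns Hopkins University Press, 2013.
- P. Jain, A. Tewari, and P. Kar. On iterative hard thresholding methods for high-dimensional M-estimation. *NeurIPS*, 2014.
- R. Khanna, E. R. Elenberg, A. G. Dimakis, and S. Negahban. On approximation guarantees for greedy low rank optimization. arXiv:1703.02721, 2017.
- H. Liu and R. F. Barber. Between hard and soft thresholding: Optimal iterative thresholding algorithms. arXiv:1804.08841, 2018.
- B. K. Natarajan. Sparse approximate solutions to linear systems. *SIAM Journal on Computing*, 24(2):227–234, 1995.
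- B. Recht, M. Fazel, and P. A. Parrilo. Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization. *SIAM Review*, 52(3):471–501, 2010.
- S. Shalev-Shwartz, N. Srebro, and T. Zhang. Trading accuracy for sparsity in optimization problems with sparsity constraints. *SIAM Journal on Optimization*, 20(6):2807–2832, 2010.
- S. Shalev-Shwartz, A. Gonen, and O. Shamir. Large-scale convex minimization with a low-rank constraint. *ICML*, 2011.
- Teng Zhang. Critical-point characterization of rank-constrained optimization and global convergence of projected gradient descent. arXiv:2403.02704, 2024.
- Thomas Zhang. Sparse optimization on general atomic sets: Greedy and forward-backward algorithms. arXiv:1912.11931, 2019.

## A Appendix

### A.1 Preliminaries and Notation

We use $\langle M,N\rangle=\mathrm{Tr}(M^\top N)$, the Frobenius norm $\|\cdot\|_F$, the spectral norm $\|\cdot\|_2$, and the Euclidean norm $\|\cdot\|$ on vectors.

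**Definition A.1 (rank-restricted constants).** Let $\rho_s^-$ and $\rho_s^+$ be the best constants such that

$$\frac{\rho_s^-}{2}\|D\|_F^2\;\le\; R(A+D)-R(A)-\langle\nabla R(A),D\rangle\;\le\;\frac{\rho_s^+}{2}\|D\|_F^2$$

for all $A$ and all $D$ of rank at most $s$. Set $\kappa_s=\rho_s^+/\rho_s^-$.

Put $\mu=\rho_{r+r^*}^-$. The theorems presuppose that $\kappa=\kappa_{r+r^*}$ is finite and $\mu>0$. In particular the minima in Step 3 exist, since each is taken over a linear space of matrices of rank at most $r$. As $r+r^*\ge2$, we have $\mu\le\rho_1^+\le\rho_2^+\le\kappa\mu$.

For an iterate $A$ of either algorithm, let $A^+$ be the next iterate and write

$$G=\nabla R(A),\qquad g=\|G\|_2,\qquad \Delta(A)=R(A)-R(A^*).$$

Let $\sigma$ be the smallest nonzero singular value of $A$ if $\mathrm{rank}(A)=r$, and let $\sigma=0$ if $\mathrm{rank}(A)<r$. Every unit vector $z\in\mathrm{im}(A^\top)$ then satisfies

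$$\|Az\|\ge\sigma\qquad\text{and}\qquad\langle Gz,Az\rangle=0. \tag{2}$$

The inequality is immediate from the SVD. For the equality, write $A=UXV^\top$ as in Step 3. Optimality of $X$ gives $U^\top GV=\mathbf 0$, while $z\in\mathrm{im}(V)$ and $Az\in\mathrm{im}(U)$. For the initial iterate $A=\mathbf 0$, (2) is vacuous.

### A.2 Bounding the optimality gap

**Lemma A.2.** *If $A$ has rank at most $r$ and satisfies (2), then*

$$\Delta(A)\le\frac{r^*}{\mu}\,g^2-\frac\mu2\,(r-r^*)\,\sigma^2 .$$

*Proof.* Every subspace $S\subseteq\mathbb R^n$ has an orthonormal basis with at most $r^*$ vectors outside $\ker A^*$: extend an orthonormal basis of $S\cap\ker A^*$, which has codimension at most $r^*$ in $S$. Choose such bases for $\mathrm{im}(A^\top)$ and for its orthogonal complement $\ker A$. Their union $Z$ is an orthonormal basis of $\mathbb R^n$.

The matrix $D=A-A^*$ has rank at most $r+r^*$. Applying strong convexity and computing traces in the basis $Z$, we get

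$$\Delta(A)\le\langle G,D\rangle-\frac\mu2\|D\|_F^2=\sum_{z\in Z}\Big(\langle Gz,Dz\rangle-\frac\mu2\|Dz\|^2\Big). \tag{3}$$

There are three kinds of terms.

- If $A^*z\ne0$, the term is at most $g\|Dz\|-\frac\mu2\|Dz\|^2\le\frac{g^2}{2\mu}$. There are at most $2r^*$ such terms.
- If $A^*z=0$ and $z\in\ker A$, then $Dz=0$ and the term vanishes.
- If $A^*z=0$ and $z\in\mathrm{im}(A^\top)$, then $Dz=Az$, so the term is at most $-\frac\mu2\sigma^2$ by (2). When $\sigma>0$, the space $\mathrm{im}(A^\top)$ has dimension $r$, so there are at least $r-r^*$ such terms.

Summing proves the lemma. ∎

### A.3 Proof of Theorem 2.1 (greedy)

Let $\rho=\rho_1^+$ and $\eta=g/\rho$. The matrix $A-\eta uv^\top$ is a candidate in Step 3, with $X=\mathrm{diag}(1,\dots,1,-\eta)$. Smoothness therefore gives

$$R(A)-R(A^+)\ge\eta g-\frac\rho2\eta^2=\frac{g^2}{2\rho}.$$

Each iteration starts with $\mathrm{rank}(A)<r$, so $\sigma=0$ and Lemma A.2 reads $\Delta(A)\le r^*g^2/\mu$. Hence

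$$\Delta(A^+)\le\Big(1-\frac{\mu}{2r^*\rho}\Big)\Delta(A).$$

The factor lies in $[0,e^{-1/(2r^*\kappa)}]$ and $\Delta_0\ge0$. After $r$ iterations the gap is thus at most $e^{-r/(2r^*\kappa)}\Delta_0\le\epsilon$. ∎

### A.4 Proof of Theorem 2.2 (local search)

Let $\rho=\rho_2^+$ and $\eta=g/(2\rho)$. The discarded component $E=A-H_{r-1}(A)$ has Frobenius norm $\sigma$. It is either zero or equal to $Ayy^\top$ for a unit vector $y\in\mathrm{im}(A^\top)$, so $\langle G,E\rangle=0$ by (2).

The matrix $A-E-\eta uv^\top$ is a candidate in Step 3, and it differs from $A$ by a matrix of rank at most $2$. By smoothness,

$$R(A)-R(A^+)\ \ge\ \eta g-\frac\rho2(\eta+\sigma)^2\ \ge\ \eta g-\rho\eta^2-\rho\sigma^2\ =\ \frac{g^2-4\rho^2\sigma^2}{4\rho}.$$

Since $r-r^*\ge8r^*\rho^2/\mu^2$, Lemma A.2 bounds the gap in terms of the same quantity:

$$\Delta(A)\le\frac{r^*}{\mu}\,\big(g^2-4\rho^2\sigma^2\big).$$

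Hence $\Delta(A^+)\le\big(1-\frac{\mu}{4r^*\rho}\big)\Delta(A)$. As before, after $L$ iterations the gap is at most $e^{-L/(4r^*\kappa)}\Delta_0\le\epsilon$. ∎

Like the original proofs, these two proofs remain valid with $\kappa$ replaced by $\rho_1^+/\mu$ and $\rho_2^+/\mu$ respectively.

### A.5 Proof of Theorem 2.3 (one-sided)

By optimality in the modified Step 3, each iterate satisfies $A^\top G=\mathbf 0$ or $GA^\top=\mathbf 0$. We analyze a single iteration. Transposing all matrices if necessary, we may assume $A^\top G=\mathbf 0$, so that $\langle Gz,Az\rangle=0$ for *every* $z$.

Start with an orthonormal basis of $\mathrm{im}(A^\top)\cap\ker A^*$. Extend it to one of $\ker A^*$, and then to one of $\mathbb R^n$. Use this basis in (3).

Now at most $r^*$ vectors lie outside $\ker A^*$, and each contributes at most $g^2/(2\mu)$. Every other vector contributes $-\frac\mu2\|Az\|^2\le0$. When $\sigma>0$, at least $r-r^*$ of these lie in $\mathrm{im}(A^\top)$ and contribute at most $-\frac\mu2\sigma^2$. With $\rho=\rho_2^+$, it follows that

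$$\Delta(A)\le\frac{r^*}{2\mu}g^2-\frac\mu2(r-r^*)\sigma^2\le\frac{r^*}{2\mu}\big(g^2-\rho^2\sigma^2\big).$$

The last step uses $\sigma=0$ for Greedy and $r-r^*\ge r^*\rho^2/\mu^2$ for Local Search.

Take $\eta=g/\rho$, and let $E$ be as in Appendix A.4, so that $E=\mathbf 0$ for Greedy. The columns of $E$ lie in $\mathrm{im}(A)$ and those of $\eta uv^\top=Gvv^\top/\rho$ lie in $\mathrm{im}(G)$, so the two matrices are orthogonal. Also $\langle G,E\rangle=0$. The matrix $A-E-\eta uv^\top$ is a candidate whichever factor is optimized, and therefore

$$R(A)-R(A^+)\ge\eta g-\frac\rho2(\eta^2+\sigma^2)=\frac{g^2-\rho^2\sigma^2}{2\rho}.$$

Thus $\Delta(A^+)\le\big(1-\frac\mu{r^*\rho}\big)\Delta(A)$. The gap after $t$ iterations is at most $e^{-t/(r^*\kappa)}\Delta_0$, which gives both claims. ∎

### A.6 Tightness of the analysis

Neither coefficient in Lemma A.2 can be improved. Fix $r>r^*$ and $g,\sigma>0$, and let $a\ge\sigma$. Let $T$ be block diagonal, with $r^*$ blocks

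$$\begin{pmatrix}a&g\\ g&0\end{pmatrix}$$

followed by the block $\sigma I_{r-r^*}$. Take $R(M)=\frac12\|M-T\|_F^2$, so that $\mu=1$, and let $A$ be the diagonal part of $T$.

The matrix $A$ has rank $r$ and smallest nonzero singular value $\sigma$. It minimizes $R$ among matrices supported on its nonzero rows and columns, so it satisfies (2). Moreover $\|G\|_2=g$ and $R(A)=r^*g^2$.

Now replace the zero in each $2\times2$ block of $T$ by $g^2/a$, and set the last block to zero. The resulting matrix has rank $r^*$, so its objective value is at least $R(A^*)$. This gives

$$\Delta(A)\ge r^*g^2-\frac12(r-r^*)\sigma^2-\frac{r^*g^4}{2a^2},$$

which tends to the bound of Lemma A.2 as $a\to\infty$.

In this example both $A^\top G$ and $GA^\top$ are nonzero. Optimality over $X$ therefore does not imply the orthogonality used in Appendix A.5, and the count $2r^*$ in the lemma cannot be reduced to $r^*$.
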